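\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\hW}{\widehat W}
\newcommand{\hA}{\widehat A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Learning linear non-Gaussian directed acyclic graphs\\ at the exact sample size threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
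A directed acyclic graph (DAG) is identifiable from observational data when its structural equations are linear and its noises are non-Gaussian. Existing guarantees give the sample size for exact recovery at best up to unspecified constants. We determine it with its exact leading constant, for sparse well-conditioned models whose minimum edge strength $\rho$ tends to zero. With $p$ nodes, at most $p^{\alpha+o(1)}$ edges, and noise laws whose smallest standardized Fisher information is $\cI$, the threshold is
\[
n^*=\max\Big\{\frac{(2+\sqrt{2\alpha})^2}{\cI},\ \frac{4\alpha}{\cI-1}\Big\}\frac{\log p}{\rho^2}.
\]
Above $n^*$, a polynomial-time algorithm recovers the DAG with probability tending to one. It needs only four moments, and it needs no faithfulness, incoherence or lower bound on a dependence measure. Below $n^*$, the worst-case success probability of every estimator tends to zero, even if the noise laws are known. In particular, when $\cI\ge(5+4\sqrt2)/7\approx1.52$, not knowing the causal order costs nothing to first order.
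\end{abstract}

\section{Introduction}

Directed acyclic graphs describe causal relations in genetics, economics and many other fields. In these applications the variables often outnumber the observations, so it matters how large a sample is needed to recover the graph.

Constraint-based and score-based methods \citep{Spirtes,Chickering} generally recover only a Markov equivalence class. One route to the DAG itself is to assume equal noise variances \citep{Peters}, for which \citet{Gao} found the optimal order of the sample size. Another is to assume non-Gaussian noise \citep{Shimizu06,Shimizu11,Hyvarinen}, which is the setting of this paper.

\citet{Wang} proved high-dimensional consistency for linear non-Gaussian DAGs under parental faithfulness. \citet{Zhao} removed that condition by reconstructing the topological layers from the bottom up. Their main theorem assumes sub-Gaussian noise, incoherence and a lower bound on certain distance covariances. It requires a sample size of order $(d^6+\beta_{\min}^{-2})(\log\max\{p,n\})^{c}$ with $c>3$, times a power of the number of layers. Here $d$ bounds the size of the Markov blankets and $\beta_{\min}$ is the smallest absolute edge weight. \citet{Oh25} then obtained the optimal order $d_{in}\log(p/d_{in})$ in the dimension and the in-degree $d_{in}$, again for sub-Gaussian noise. Their extension to cyclic models \citep{Oh26} searches over subsets of nodes, and its bound involves an assumed dependence margin. For two variables, \citet{Jin} found the optimal order in terms of edge strength and distance from Gaussianity. All these bounds hold up to unspecified constants. To our knowledge, the leading constant has not been determined for any noise law.

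In this paper we determine that constant for every compact class of non-Gaussian noise laws with bounded fourth moments and $\cI<\infty$, provided that $d=p^{o(1)}$ and $d^2\rho\to0$. The graph may have any depth, and weak edges may be mixed with strong ones. The threshold is the larger of two thresholds: one for finding the edges when the causal order is known, and one for orienting them when the skeleton is known.

Our main contribution is Theorem~\ref{thm:upper}, which attains the threshold in polynomial time, together with the matching converse in Theorem~\ref{thm:lower}. The difficulty is that efficient regression needs a causal order, while near the threshold an order-free estimate is too noisy to supply one by thresholding. We compare each potential edge only with the few arcs that \emph{conflict} with it, and we show that the survivors are close enough to acyclic for efficient regression. A by-product, Corollary~\ref{cor:pilot}, reduces the sample size of \citet{Zhao} to order $(d^4+\beta_{\min}^{-2})\log p$ for every $d$.

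Several ingredients are borrowed. The first term of $n^*$ has the form of the exact recovery boundary in variable selection \citep{Genovese,Butucea}. Sample splitting followed by debiasing and thresholding follows \citet{Zhang} and \citet{Ndaoud}. The information calculation behind $\cI-1$, and one-step estimation with estimated scores, come from independent component analysis \citep{Amari,Chen}. Our initial estimator combines the precision-matrix residuals of \citet{Zhao} with the shared-component idea of \citet{Kotlarski} and derivatives of the log-characteristic function as in \citet{Yeredor}.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:pop} presents the two ideas behind the method. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:theory} its guarantees. Section~\ref{sec:num} evaluates the threshold for common noise laws, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

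\section{Preambles}\label{sec:pre}

Let $\cG$ be a DAG on $\{1,\dots,p\}$ with edge set $\cE$, and let $\pa_j$ be the set of parents of $j$. The Markov blanket of a node consists of its parents, its children and the other parents of its children. An \emph{arc} is any ordered pair $k\to j$ of distinct nodes, whether or not it is an edge. We observe $n$ independent copies of $x\in\mathbb R^p$, where
\begin{equation}\label{eq:sem}
x_j=\sum_{k\in\pa_j}\beta_{jk}x_k+\sigma_j\eps_j,\qquad j=1,\dots,p.
\end{equation}
The $\eps_j$ are independent, with non-Gaussian laws $F_j$ of mean zero and variance one, and $\sigma_j>0$. The matrix $B=(\beta_{jk})$ is nonzero exactly on the edges. Put
\[
W=\diag(\sigma_j^{-1})(\mathbf I-B),\qquad A=W^{-1}.
\]
Then $\eps=Wx$, the covariance matrix is $\Sigma=AA^\top$, and the precision matrix is $\Theta=W^\top W$. The $k$th column of $\Theta$ is supported on $k$ and its Markov blanket. We write $W_j$ for the $j$th row of $W$, $\mathbf 1_k$ for the $k$th unit vector, and $\|\cdot\|$ for the Euclidean or operator norm.

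The \emph{strength} of an edge $k\to j$ is
\[
\rho_{jk}=\frac{|W_{jk}|}{\sqrt{\Theta_{kk}}}=\frac{|\beta_{jk}|}{\sigma_j\sqrt{\Theta_{kk}}}.
\]
This is the usual normalization of a debiased regression coefficient, and it does not depend on the units of the variables. If the eigenvalues of $\Sigma$ lie in $[K^{-1},K]$, then $\|W\|,\|A\|,\sigma_j,\sigma_j^{-1}\le\sqrt K$ and $|\beta_{jk}|/K\le\rho_{jk}\le K|\beta_{jk}|$.

The \emph{Fisher information} of a law $F$ is
\begin{equation}\label{eq:fisher}
\cI(F)=\sup\Big\{\int(2\psi'-\psi^2)\,dF:\ \psi\in C_c^\infty(\mathbb R)\Big\}.
\end{equation}
It is finite if and only if $F$ has an absolutely continuous density $f$ with $\int(f'/f)^2f<\infty$, and it then equals this integral \citep[Theorem~4.2]{Huber}. Their ratio form of \eqref{eq:fisher} is obtained by optimizing the scale of $\psi$.

\section{Shared noise and conflicting arcs}\label{sec:pop}

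\subsection{Reconstruction without a causal order}

Let $y=\Theta x=W^\top\eps$. Up to scale, $y_j$ is the residual of $x_j$ on all other variables. It involves the noises of $j$ and its children, whereas $x_j$ involves the noises of $j$ and its ancestors. By acyclicity, the two share only $\eps_j$. To isolate this noise, define
\[
H_{jk}(s,t)=\frac{\E[y_k\exp\{\ii(sx_j+ty_j)\}]}{\E\exp\{\ii(sx_j+ty_j)\}},\qquad
R_{jk}(s,t)=H_{jk}(s,t)-H_{jk}(s,0)-H_{jk}(0,t).
\]

\begin{theorem}\label{thm:pop}
Let $x$ follow \eqref{eq:sem}, with the eigenvalues of $\Sigma$ in $[K^{-1},K]$, and put $t_0=1/(2\sqrt K)$. On $[-t_0,t_0]^2$, the function $R_{jj}$ is not identically zero, and $R_{jk}=-\beta_{jk}R_{jj}$ for all $k\ne j$.
\end{theorem}

Theorem~\ref{thm:pop} identifies each row of $B$ separately, so estimation errors do not accumulate over layers. It provides our initial estimator.

To reach the exact threshold, acyclicity must be used a second time. Given an estimate $\hA$ of $A$ and a cutoff $\eta>0$, write
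\[
l\Rightarrow m\quad\text{if}\quad l=m\ \text{ or }\ |\hA_{ml}|\ge\eta .
\]
Thus $l\Rightarrow m$ means that $l$ has an appreciable estimated total effect on $m$. Two arcs $k\to j$ and $m\to l$ \emph{conflict} if
\[
j\ne l,\qquad j\Rightarrow m,\qquad l\Rightarrow k.
\]
The relation is symmetric, and every arc conflicts with its own reversal.

\subsection{An illustrative example}

Let $x_1=\eps_1$, $x_2=bx_1+\eps_2$ and $x_3=x_2+\eps_3$, with $b$ small. Then $y_1=\eps_1-b\eps_2$ and $y_2=\eps_2-\eps_3$. The variables $x_2$ and $y_2$ share only $\eps_2$, so $R_{21}=-bR_{22}$.

A small part of the sample reveals the strong edge $2\to3$, but not the weak edge $1\to2$. Regressing $x_1$ on $x_3$ gives the coefficient $b/(2+b^2)$, which is of the same order as the weak edge. The false arc $3\to1$ must therefore be excluded before regression is used. Since $2\Rightarrow3$, this arc conflicts with $1\to2$, and a direct comparison of the two removes it.

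\section{DAG learning algorithm}\label{sec:alg}

The algorithm has a target information level $J>1$ and a slack $\gamma\in(0,1/10)$. It also uses an upper bound $d\ge1$ on the size of the Markov blankets, finite sets $\Gamma\subset[-t_0,t_0]^2$ and $\Psi\subset C_c^\infty(\mathbb R)$, and tuning parameters $\lambda_1,\dots,\lambda_4$. These are specified in Lemma~\ref{lem:pilot}.

Split the sample into auxiliary batches $1,\dots,5$, each of size $\lfloor\gamma n\rfloor$, and a main batch $0$ of size $n_0=n-5\lfloor\gamma n\rfloor$. Put
\[
r=\sqrt{\frac{\log p}{n_0}},\qquad \delta=dr,\qquad \eta=\frac1{d^2\log p}.
\]
Let $\hE_b[\xi]$ be the average of $\xi$ over batch $b$, after each value is clipped to $[-L,L]$. We take $L=r^{-1}$ for $b\ge1$ and $L=r^{-1/2}$ for $b=0$. Coordinates, and real and imaginary parts, are clipped separately.

\medskip\noindent\textbf{Algorithm 1.}
\begin{enumerate}
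\item \emph{Precision matrix.} Let $\widehat\Sigma=\hE_1[xx^\top]$. For each $k$, start from $\theta^{(0)}=0$. For $i=1,2$, let $\theta^{(i)}$ minimize $\|\theta\|_1$ subject to
\[
\big\|\hE_2[xx^\top\theta^{(i-1)}]+\widehat\Sigma(\theta-\theta^{(i-1)})-\mathbf 1_k\big\|_\infty\le\lambda_i .
\]
Put $\widehat\theta_k=\theta^{(2)}$, $\widehat y_k=\widehat\theta_k^\top x$ and $\omega_k=(\mathbf 1_k^\top\widehat\theta_k)^{1/2}$.

\item \emph{Initial residuals.} Form $\widehat R_{jk}$ by replacing $(y,\E)$ with $(\widehat y,\hE_3)$. For each $j$, take the point of $\Gamma$ that maximizes $|\widehat R_{jj}|$, and let $v_j$ be the row with entries $\mathrm{Re}(\widehat R_{jk}/\widehat R_{jj})$ at that point. Set to zero the entries $k\ne j$ of modulus at most $\lambda_3$. Put $V_j=v_j/(v_j\widehat\Sigma v_j^\top)^{1/2}$ and $e_j=V_jx$.

\item \emph{Scores.} For each $j$ and $\psi\in\Psi$, apply $\hE_4$ to $\psi(e_j)$, $e_j\psi(e_j)$, $\psi(e_j)^2$ and $\psi'(e_j)$. Call the results $\widehat\mu_0,\widehat\mu_1,\widehat\mu_2$ and $\widehat\mu'$. With the $\psi$ that maximizes $(\widehat\mu')^2-J\widehat\mu_2$, put
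\[
f_j(u)=\frac{\psi(u)-\widehat\mu_0-\widehat\mu_1u}{\widehat\mu'-\widehat\mu_1},\qquad g_j(u)=\frac{\psi(u)}{\widehat\mu'}.
\]

\item \emph{Order-free estimates.} For $b\in\{0,5\}$ and all $j,k$, let
\[
Z^{(b)}_{jk}=V_{jk}-\hE_b\big[f_j(e_j)(\widehat y_k-V_{jk}e_j)\big].
\]
Obtain $\hW$ from $Z^{(5)}$ by setting to zero the off-diagonal entries of modulus at most $\lambda_4$. Put $\hA=\hW^{-1}$ and $Z_{jk}=Z^{(0)}_{jk}/\omega_k$.

\item \emph{Conflicts.} Let $\cC$ consist of the arcs $k\to j$ such that $|Z_{jk}|>r/(2\sqrt J)$, and $|Z_{jk}|>|Z_{lm}|$ for every conflicting arc $m\to l$. Write $l\prec j$ if $l\ne j$ and $l\Rightarrow m$ for some arc $m\to j$ in $\cC$. Put $S_{jk}=\{l:\hW_{lk}\ne0,\ l\prec j\}$.

\item \emph{Efficient estimates.} For a set $S$ of nodes not containing $j$, define
\[
T_{jk}(S)=\frac1{\omega_k}\Big(V_{jk}-\hE_0\Big[g_j(e_j)\sum_{l\in S}\hW_{lk}\hW_lx\Big]\Big).
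\]
Return the graph $\widehat\cG$ of all arcs $k\to j$ in $\cC$ with $|T_{jk}(S_{jk})|>(2/\sqrt J+2\gamma)r$.
\end{enumerate}

If any step is undefined, the algorithm returns the empty graph. Step~1 is the estimator of \citet{Cai} with a robust covariance input, in the spirit of \citet{Avella}, followed by one correction.

Both $Z_{jk}$ and $T_{jk}$ estimate the signed strength of $k\to j$. The first needs no knowledge of the order and has variance at most about $1/\{(J-1)n_0\}$. The second lowers this to $1/(Jn_0)$, but it can be biased unless the conflicts have been removed.

\subsection{Computational complexity}

Step~1 solves $2p$ linear programs, each with $O(p)$ variables and constraints. The averages in Steps~1--4 take $O(np^2)$ operations, and inverting $\hW$ takes $O(p^3)$. Step~5 takes $O(p^3)$ if one maximizes first over $m$ and then over $l$. Step~6 takes $O(np^3)$ at worst, and $O(ndp^2)$ on the event of Lemma~\ref{lem:pilot}. The cost does not depend on the number of layers, and no subsets are enumerated.

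\section{Statistical guarantees}\label{sec:theory}

We make two assumptions.

\begin{Assumption}\label{as:eig}
The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$ for a fixed $K>1$.
\end{Assumption}

\begin{Assumption}\label{as:noise}
Every $F_j$ belongs to a fixed, weakly closed set $\cF$ of laws with mean zero, variance one and uniformly bounded fourth moments. The set $\cF$ does not contain $N(0,1)$.
\end{Assumption}

Assumption~\ref{as:eig} is also made by \citet{Oh26}. Assumption~\ref{as:noise} covers any finite list of standardized non-Gaussian laws with four moments. It also covers the class of all standardized laws with a given fourth-moment bound and at least a given L\'evy distance from $N(0,1)$. No density is required, and no particular cumulant has to be nonzero.

Put $\cI=\inf_{F\in\cF}\cI(F)$. The infimum is attained and $\cI\in(1,\infty]$, as shown in Appendix~\ref{app:pilot}. Let $\cP(p,d,M,\rho)$ be the class of models \eqref{eq:sem} that satisfy both assumptions and have Markov blankets of size at most $d$, at most $M$ edges, and all edge strengths at least $\rho$. Fix $J\in(1,\cI)$ and $\gamma\in(0,1/10)$. Constants, including those in $O(\cdot)$, depend only on $(K,\cF,J,\gamma)$.

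\begin{lemma}\label{lem:pilot}
Under Assumptions~\ref{as:eig} and~\ref{as:noise}, there are finite sets $\Gamma,\Psi$ and constants $c_1,\dots,c_4,C$, depending only on $(K,\cF,J,\gamma)$, with the following property. Take $\lambda_1=c_1\sqrt d\,r$, $\lambda_2=c_2r$, $\lambda_3=c_3\sqrt d\,r$ and $\lambda_4=c_4r$. If $n\ge Cd^4\log p$, then with probability at least $1-C/p$, for all $j$ and $k$:
\begin{enumerate}
\item[(a)] $\|\widehat\theta_k-\Theta\mathbf 1_k\|=O(\sqrt d\,r)$.
\item[(b)] $\supp V\subset\supp W$ and $\|V_j-W_j\|=O(\delta)$.
\item[(c)] The values $f_j(0),g_j(0)$ and the first two derivatives of $f_j,g_j$ are $O(1)$. With expectations taken over $\eps_j$ only,
\begin{gather*}
\E f_j'=1+O(\delta),\quad \E g_j'=1+O(\delta),\quad \E f_j=O(\delta),\quad \E[\eps_jf_j]=O(\delta),\\
\E f_j^2\le(J-1)^{-1}+O(\delta),\qquad \E g_j^2\le J^{-1}+O(\delta).
\end{gather*}
\item[(d)] $\supp\hW\subset\supp W$ and $\|\hW-W\|=O(\delta)$. Moreover, $\hW_{jk}=\kappa_jW_{jk}+O(r)$, where $\kappa_j=(VA)_{jj}=1+O(\delta)$.
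\end{enumerate}
\end{lemma}

We use these tuning choices from now on. Since $|W_{jk}|\ge\beta_{\min}/\sqrt K$ on every edge, part~(d) immediately gives a finite-sample guarantee.

\begin{cor}\label{cor:pilot}
Under Assumptions~\ref{as:eig} and~\ref{as:noise}, there is a constant $C$ such that, if $n\ge C(d^4+\beta_{\min}^{-2})\log p$, the off-diagonal support of $\hW$ equals $\cG$ with probability at least $1-C/p$.
\end{cor}

With the other quantities fixed, Corollary~\ref{cor:pilot} allows $\log p$ to be proportional to $n$. The main theorem of \citet{Zhao} needs $\log p=o(n^{1/3})$, and its bounded-moment version needs $n$ to grow polynomially in $p$.

We now turn to the exact constant. For $\alpha\in(0,1]$, define
\[
\Phi_1(\cI,\alpha)=\frac{(2+\sqrt{2\alpha})^2}{\cI},\qquad
\Phi_2(\cI,\alpha)=\frac{4\alpha}{\cI-1},\qquad \Phi=\max\{\Phi_1,\Phi_2\},
\]
with $\Phi(\infty,\alpha)=0$. The remaining results concern sequences along which
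\begin{equation}\label{eq:regime}
p\to\infty,\qquad \log d=o(\log p),\qquad \frac{\log M}{\log p}\to\alpha\in(0,1].
\end{equation}
The choice $M=pd$ gives $\alpha=1$ and leaves the number of edges unrestricted.

\begin{theorem}[Consistency of $\widehat\cG$]\label{thm:upper}
Suppose that \eqref{eq:regime} holds, $n/(d^4\log p)\to\infty$, and
\[
u:=\liminf\frac{n\rho^2}{\log p}>\Phi(\cI,\alpha).
\]
Choose $J\in(1,\cI)$ and $\gamma\in(0,1/10)$ with $(\sqrt{\Phi(J,\alpha)}+5\gamma)^2<(1-5\gamma)u$, which is always possible. Then Algorithm~1 satisfies
\[
\inf_{P\in\cP(p,d,M,\rho)}P(\widehat\cG=\cG)\longrightarrow1 .
\]
\end{theorem}

The algorithm is not told the individual noise laws, and its thresholds involve neither $\rho$ nor $M$. The next result shows that the constant cannot be lowered.

\begin{theorem}[Impossibility below the threshold]\label{thm:lower}
Suppose that \eqref{eq:regime} holds, $\cI<\infty$, $\rho\to0$, and $\limsup n\rho^2/\log p<\Phi(\cI,\alpha)$. Then every estimator $\widetilde\cG$ satisfies
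\[
\inf_{P\in\cP(p,d,M,\rho)}P(\widetilde\cG=\cG)\longrightarrow0,
\]
even if it is given all the $F_j$ and $\sigma_j$.
\end{theorem}

\begin{cor}[Exact threshold]\label{cor:sharp}
Suppose that \eqref{eq:regime} holds, $\cI<\infty$ and $d^2\rho\to0$. Put $n^*=\Phi(\cI,\alpha)\rho^{-2}\log p$. For every fixed $\zeta\in(0,1)$,
\[
\sup_{\widetilde\cG}\ \inf_{P\in\cP(p,d,M,\rho)}P(\widetilde\cG=\cG)\longrightarrow
\begin{cases}1,&n\ge(1+\zeta)n^*,\\ 0,&n\le(1-\zeta)n^*.\end{cases}
\]
If the estimator is given a causal order, the same holds with $\Phi_1$ in place of $\Phi$. If it is given the skeleton, the same holds with $\Phi_2$.
\end{cor}

\section{Numerical values of the threshold}\label{sec:num}

For $\alpha=1$, we have $\Phi_1\ge\Phi_2$ exactly when $\cI\ge(5+4\sqrt2)/7$. The table evaluates the two constants when $\cF$ consists of one standardized law.

\begin{center}
\begin{tabular}{lcccc}
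\hline
Noise law&$\cI$&$\Phi_1$ (order known)&$\Phi_2$ (skeleton known)&$n^*\rho^2/\log p$\\ \hline
Student $t_9$&$15/14$&10.88&56.00&56.00\\
Logistic&$\pi^2/9$&10.63&41.40&41.40\\
Laplace&$2$&5.83&4.00&5.83\\ \hline
\end{tabular}
\end{center}

With Laplace noise, knowing the causal order saves nothing to first order. With $t_9$ noise, it divides the required sample size by about five. Uniform noise has $\cI=\infty$, so Theorem~\ref{thm:upper} applies with any $u>0$.

\section{Discussion}\label{sec:disc}

When the weakest edges are the obstacle, the noise laws affect the sample size for exact recovery only through their smallest Fisher information, and a polynomial-time algorithm reaches the threshold.

The result has limits. We do not claim that the requirement $n\gg d^4\log p$ is optimal. When all edges are strong and the degree is large, the bound of \citet{Oh25} has a better dependence on the degree. Unlike \citet{Zhao}, we assume a lower bound on the eigenvalues of $\Sigma$, and we do not let the noise laws approach the Gaussian as $n$ grows. The sets $\Gamma$ and $\Psi$ come from a compactness argument, and we have not tested the algorithm numerically. We leave open the exact threshold when $d$ is a power of $p$, and when $\cI=\infty$.

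\appendix

\section{Proof of Theorem~\ref{thm:pop}}

Let $F$ have mean zero, variance one and characteristic function $\varphi_F$. For $|u|\le1$ we have $|\varphi_F(u)|\ge1-u^2/2\ge1/2$. So $G_F=-\ii\varphi_F'/\varphi_F$ is continuously differentiable on $[-1,1]$, with $G_F(0)=0$ and $G_F'(0)=\ii$.

For $|s|,|t|\le t_0$, the variable $sx_j+ty_j=\sum_l(sA_{jl}+tW_{lj})\eps_l$ has variance at most one. Hence its coefficients lie in $[-1,1]$, and the denominator of $H_{jk}$ has modulus at least $1/2$. By independence,
\[
H_{jk}(s,t)=\sum_lW_{lk}\,G_{F_l}(sA_{jl}+tW_{lj}).
\]
A node $l\ne j$ cannot be both an ancestor and a child of $j$, so $A_{jl}W_{lj}=0$. Its term therefore cancels in $R_{jk}$, and
\begin{equation}\label{eq:R}
R_{jk}(s,t)=W_{jk}D(F_j,\sigma_j;s,t),\qquad D(F,\sigma;s,t)=G_F(s\sigma+t/\sigma)-G_F(s\sigma)-G_F(t/\sigma).
\end{equation}
Since $W_{jk}=-\beta_{jk}W_{jj}$ for $k\ne j$, the identity follows.

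Suppose that $D(F,\sigma;\cdot,\cdot)$ vanishes on the square. Differentiating in $t$ at $t=0$ gives $G_F'=\ii$ near zero. Thus $\varphi_F(u)=\exp(-u^2/2)$ near zero, and $F$ has the moments of $N(0,1)$. These moments determine the law, so $F$ is Gaussian. \qed

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

\paragraph{Consequences of compactness.}
The set $\cF$ is tight and closed, hence weakly compact. By \eqref{eq:fisher}, $\cI(F)$ is lower semicontinuous, so some $F\in\cF$ attains $\cI$. Suppose $\cI<\infty$, and let $h$ be the square root of the density of this $F$. Then $h$ has a weak derivative in $L^2$, and
\begin{equation}\label{eq:h}
4\int h'^2=\cI,\qquad \int u^2h(u)^2\,du=1,\qquad \int u\,h(u)h'(u)\,du=-\tfrac12 .
\end{equation}
The Cauchy--Schwarz inequality gives $\cI\ge1$. Equality would force $h'(u)=-uh(u)/2$, making $F$ Gaussian. Hence $\cI>1$.

For fixed $(s,t)$, the function $D(F,\sigma;s,t)$ is continuous on the compact set $\cF\times[K^{-1/2},K^{1/2}]$, by uniform integrability. By the preceding proof, the open sets on which these functions are nonzero cover that compact set. A finite subcover and \eqref{eq:R} give a finite set $\Gamma$ and $c>0$ such that $\max_\Gamma|R_{jj}|\ge c$ in every model.

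For each $F\in\cF$, some $\psi\in C_c^\infty$ has $2\int\psi'dF>J+\int\psi^2dF$, and therefore $(\int\psi'dF)^2>J\int\psi^2dF$. Compactness gives a finite set $\Psi$ such that, after decreasing $c$,
\begin{equation}\label{eq:dict}
\max_{\psi\in\Psi}\Big\{\Big(\int\psi'dF\Big)^2-J\int\psi^2dF\Big\}\ge c\qquad\text{for all }F\in\cF.
\end{equation}

\paragraph{An expansion.}
Independence and Assumption~\ref{as:noise} give $\E(w\eps)^4=O(\|w\|^4)$ for every row vector $w$.

\begin{lemma}\label{lem:expand}
Let $\delta\le1$, and let $g(0)$, $\sup|g'|$ and $\sup|g''|$ be $O(1)$. Let $u,v,w$ be row vectors with $\|u\|,\|v\|=O(\delta)$, $\|w\|=O(1)$ and $w_j=0$. Put $\xi=g(\eps_j+u\eps)\,(w+v)\eps$ and $\xi^0=g(\eps_j)\,w\eps$. Then
\[
\E\xi=\E[g'(\eps_j)]\,uw^\top+v_j\E[\eps_jg(\eps_j)]+O(\delta^2),\quad \E(\xi^0)^4=O(1),\quad \E(\xi-\xi^0)^2=O(\delta^2).
\]
\end{lemma}

\begin{proof}
Write $g(\eps_j+u\eps)=g(\eps_j)+g'(\eps_j)u\eps+O((u\eps)^2)$ and multiply by $(w+v)\eps$. The first term has mean $v_j\E[\eps_jg(\eps_j)]$. Since $w_j=0$, we have $\E[g'(\eps_j)(u\eps)(w\eps)]=\E[g'(\eps_j)]uw^\top$. The remaining terms have mean $O(\delta^2)$ by H\"older's inequality. The second claim holds because $g(\eps_j)$ and $w\eps$ are independent and have bounded fourth moments. The third follows from $|\xi-\xi^0|\le O(1)|u\eps||(w+v)\eps|+|g(\eps_j)||v\eps|$ and the Cauchy--Schwarz inequality.
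\end{proof}

\paragraph{Auxiliary averages.}
We choose $c_1,\dots,c_4$ in turn, and then take $C$ so large that $d^2r$ is sufficiently small. In particular, $\delta^2\le r$.

Suppose $\E\xi^2=O(1)$. Clipping at $1/r$ changes the mean by at most $r\E\xi^2$. Each auxiliary batch has at least $\gamma r^{-2}(\log p)/2$ observations. Bernstein's inequality therefore gives
\begin{equation}\label{eq:aux}
\hE_b[\xi]=\E\xi+O(r)\quad\text{with probability at least }1-2p^{-3}\qquad(b\ge1).
\end{equation}
We apply \eqref{eq:aux} to $O(p^2)$ variables, each time conditionally on the earlier batches. The total failure probability is $O(1/p)$. Throughout, $\E$ treats estimated quantities as fixed.

\paragraph{Part (a).}
Let $\theta^*=\Theta\mathbf 1_k$. Note that $\theta^{(1)}$ depends only on batch~1. If $\|\theta^{(i-1)}\|=O(1)$, then by \eqref{eq:aux} the constraint in Step~1, evaluated at $\theta^*$, is $O(r)(1+\|\theta^*-\theta^{(i-1)}\|_1)$.

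Suppose $\theta^*$ is feasible, and put $z=\theta^{(i)}-\theta^*$. Then $\|\widehat\Sigma z\|_\infty\le2\lambda_i$. Also $\|\theta^{(i)}\|_1\le\|\theta^*\|_1$, which implies $\|z\|_1\le2\sqrt{d+1}\|z\|$. Hence
\[
K^{-1}\|z\|^2\le z^\top\Sigma z\le2\lambda_i\|z\|_1+O(r)\|z\|_1^2\le4\sqrt{d+1}\,\lambda_i\|z\|+O(dr)\|z\|^2 .
\]
So $\|z\|=O(\sqrt d\lambda_i)$ and $\|z\|_1=O(d\lambda_i)$.

Since $\|\theta^*\|_1=O(\sqrt d)$, the vector $\theta^*$ is feasible for $i=1$ when $c_1$ is large. Then $\|\theta^{(1)}-\theta^*\|_1=O(d^{3/2}r)\le1$. It is therefore feasible for $i=2$ when $c_2$ is large, and (a) follows.

\paragraph{Part (b).}
By (a), $\widehat y_k-y_k$ has $L^2$ norm $O(\sqrt d\,r)$. The map $u\mapsto\exp(\ii u)$ is Lipschitz, and the denominators of $H_{jk}$ have modulus at least $1/2$. With \eqref{eq:aux}, this gives $\widehat R_{jk}=R_{jk}+O(\sqrt d\,r)$ on $\Gamma$. The selected point thus has $|R_{jj}|\ge c/2$, and there
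\[
\widehat R_{jk}/\widehat R_{jj}=\sigma_jW_{jk}+O(\sqrt d\,r).
\]
For large $c_3$, thresholding removes all entries outside the support of $W_j$ and leaves errors $O(\sqrt d\,r)$ on the others. So $\|v_j-\sigma_jW_j\|=O(\delta)$. Finally, $v_j\widehat\Sigma v_j^\top=v_j\Sigma v_j^\top+O(r\|v_j\|_1^2)=\sigma_j^2+O(\delta)$, which proves (b).

From now on put $U=(V-W)A$. Then
\begin{equation}\label{eq:U}
e_j=\eps_j+U_j\eps,\qquad \|U_j\|=O(\delta),\qquad \kappa_j=1+U_{jj},\qquad \sum_{l\ne j}U_{jl}W_{lk}=V_{jk}-\kappa_jW_{jk}.
\end{equation}

\paragraph{Part (c).}
The four functions averaged in Step~3 are bounded and Lipschitz. Hence the estimates are within $O(\delta)$ of the corresponding moments $\mu_0,\mu_1,\mu_2,\mu'$ under $F_j$. By \eqref{eq:dict}, the selected $\psi$ has $\mu'^2-J\mu_2\ge c/2$. As $\mu_1^2\le\mu_2\le\mu'^2/J$, both $|\mu'|$ and $|\mu'-\mu_1|$ are bounded away from zero. Moreover,
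\[
(\mu'-\mu_1)^2-(J-1)(\mu'^2/J-\mu_1^2)=(\mu'-J\mu_1)^2/J\ge0 .
\]
Consequently
\[
\E f_j^2=\frac{\mu_2-\mu_0^2-\mu_1^2}{(\mu'-\mu_1)^2}+O(\delta)\le\frac1{J-1}+O(\delta),\qquad
\E g_j^2=\frac{\mu_2}{\mu'^2}+O(\delta)\le\frac1J+O(\delta).
\]
The other assertions follow directly from the definitions of $f_j$ and $g_j$.

\paragraph{Part (d).}
By (a) and (b), $\widehat y_k-V_{jk}e_j=(w+v)\eps$, where $w_l=W_{lk}1\{l\ne j\}$ and $\|v\|=O(\delta)$. Lemma~\ref{lem:expand}, part~(c) and \eqref{eq:U} give
\begin{equation}\label{eq:Zcenter}
V_{jk}-\E\big[f_j(e_j)(\widehat y_k-V_{jk}e_j)\big]=\kappa_jW_{jk}+O(\delta^2).
\end{equation}
By \eqref{eq:aux}, $Z^{(5)}_{jk}=\kappa_jW_{jk}+O(r)$. For large $c_4$, this proves the support inclusion and the entrywise bound. The matrix $\hW-\diag(\kappa_j)W$ has at most $d+1$ nonzero entries in each row and column, so its norm is $O(dr)$. Hence $\|\hW-W\|=O(\delta)$. \qed

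\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Condition on the auxiliary batches, and assume the event of Lemma~\ref{lem:pilot}. All $o(\cdot)$ terms are uniform over this event and over the model class. The sample size condition gives $r\to0$ and $\delta^2=o(r)$. Put $\Delta=\hW-W$. Then $\|\hA-A\|=O(\delta)$, $\|\hA\|\le2\sqrt K$ and $\omega_k^2=(1+o(1))\Theta_{kk}$.

We use two properties of the relation $\Rightarrow$. First, each row and column of $\hA$ has at most $4K/\eta^2=p^{o(1)}$ entries of modulus at least $\eta$. So each arc conflicts with at most $p^{o(1)}$ arcs. Second, $\supp\hW\subset\supp W$, so $l\Rightarrow m$ implies that $l=m$ or $l$ is an ancestor of $m$. Two edges of $\cG$ therefore never conflict, as they would lie on a closed directed walk.

\subsection{Deviations on the main batch}

Each $Z_{jk}$, and each $T_{jk}(S)$ with $S$ fixed, has the form $(V_{jk}-\hE_0\xi)/\omega_k$, with $\xi$ as in Lemma~\ref{lem:expand} and $u=U_j$. For $Z_{jk}$, the vectors $w$ and $v$ were given above \eqref{eq:Zcenter}. For $T_{jk}(S)$, they are
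\begin{equation}\label{eq:wT}
w_l=\hW_{lk}1\{l\in S\},\qquad v=w\Delta A .
\end{equation}
Call $(V_{jk}-\E\xi)/\omega_k$ the \emph{center} of the statistic, the statistic minus its center the \emph{error}, and $\xi^0/\omega_k$ the \emph{leading term}. In both cases $\|w\|^2\le\Theta_{kk}+o(1)$. By Lemma~\ref{lem:pilot}(c), the second moment of the leading term is at most $(J-1)^{-1}+o(1)$ for $Z_{jk}$, and at most $J^{-1}+o(1)$ for $T_{jk}(S)$.

\begin{lemma}\label{lem:dev}
Fix $q\in\mathbb N$ and $\nu,s>0$. Consider at most $p^{\nu+o(1)}$ signed sums, each of at most $q$ errors, chosen independently of the main batch. Suppose that each corresponding signed sum of leading terms has second moment at most $s^2+o(1)$. Then, with probability tending to one, all the sums have modulus at most $(s\sqrt{2\nu}+\gamma)r$.
\end{lemma}

\begin{proof}
Let $\bar\xi$ be $\xi$ clipped at $L=r^{-1/2}$, and put $\xi^1=\xi-\xi^0$. Since $|\xi-\bar\xi|\le(|\xi^0|-L/2)_++(|\xi^1|-L/2)_+$, Lemma~\ref{lem:expand} gives
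\[
\E|\xi-\bar\xi|\le8L^{-3}\E(\xi^0)^4+2L^{-1}\E(\xi^1)^2=O(r^{3/2}).
\]
Also $|\bar\xi-\xi^0|\le|\xi^1|+(\xi^0)^2/L$, which tends to zero in $L^2$. Up to $o(r)$, each signed sum is thus an average of $n_0$ independent centered variables, bounded by $O(qL)$ and with variance at most $s^2+o(1)$. Put $t=s\sqrt{2\nu}+\gamma/2$. By Bernstein's inequality, this average exceeds $tr$ in modulus with probability at most
\[
2\exp\Big\{-\frac{n_0t^2r^2}{2s^2+o(1)+O(qLtr)}\Big\}=p^{-t^2/(2s^2)+o(1)}.
\]
Since $t^2/(2s^2)>\nu$, a union bound completes the proof.
\end{proof}

\subsection{Removing conflicts removes the bias}

Apply Lemma~\ref{lem:expand} with \eqref{eq:wT}. In the last identity of \eqref{eq:U}, replacing $W_{lk}$ by $\hW_{lk}$ costs $O(\delta^2)$. Hence, for every $S$ not containing $j$, the center of $T_{jk}(S)$ differs from $\kappa_jW_{jk}/\omega_k$ by
\begin{equation}\label{eq:bias}
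O\Big(\Big|\sum_{l\notin S\cup\{j\}}U_{jl}\hW_{lk}\Big|+\Big|\sum_{l\in S}\hW_{lk}(\Delta A)_{lj}\Big|+\delta^2\Big).
\end{equation}
The center is a deterministic function of $S$, so it may be evaluated at the random set $S_{jk}$.

\begin{lemma}\label{lem:bias}
If $\cE\subset\cC$, then \eqref{eq:bias} is $o(r)$ at $S=S_{jk}$, uniformly in $j$ and $k$.
\end{lemma}

\begin{proof}
The comparisons in Step~5 are strict, so no two arcs of $\cC$ conflict. It follows that $l\prec j$ and $j\prec l$ cannot both hold, because the two arcs witnessing them would conflict.

Suppose that $l\ne j$ and $l\not\prec j$. Every edge into $j$ lies in $\cC$, so $|\hA_{ml}|<\eta$ for all $m\in\pa_j$. The identity $(\hW\hA)_{jl}=0$ then gives
\[
\hA_{jl}=-\hW_{jj}^{-1}\sum_{m\in\pa_j}\hW_{jm}\hA_{ml}=O(\sqrt d\,\eta).
\]
Therefore
\begin{equation}\label{eq:small}
|(z\hA)_l|=O(\sqrt d\,\eta\|z\|)\quad\text{for every row vector $z$ supported on }\pa_j\cup\{j\}.
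\end{equation}

In \eqref{eq:bias}, replace $A$ by $\hA$ in both $U=(V-W)A$ and $\Delta A$. This changes each sum by $O(\delta^2)$, since $\|V_j-W_j\|$, $\|\Delta\|$ and $\|\hA-A\|$ are $O(\delta)$, while $\|\hW\|=O(1)$.

Every nonzero term of the first sum has $l\not\prec j$, so \eqref{eq:small} applies with $z=V_j-W_j$. Every term of the second sum has $l\prec j$, hence $j\not\prec l$. So \eqref{eq:small} applies with $j$ and $l$ interchanged and $z=\Delta_l$. Since $\sum_l|\hW_{lk}|=O(\sqrt d)$, both sums are $O(d\eta\delta)=O(r/\log p)$.
\end{proof}

\subsection{Completion of the proof}

Put $\Lambda=\sqrt{\Phi(J,\alpha)}$. As $n_0\ge(1-5\gamma)n$, we eventually have $\rho\ge(\Lambda+5\gamma)r$. By \eqref{eq:Zcenter}, the center of $Z_{jk}$ therefore has modulus
\begin{equation}\label{eq:sep}
\text{at least }(\Lambda+4\gamma)r\ \text{ if }k\to j\text{ is an edge},\qquad o(r)\ \text{ otherwise}.
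\end{equation}
By Lemma~\ref{lem:bias}, the same holds for $T_{jk}(S_{jk})$ whenever $\cE\subset\cC$. Each use of Lemma~\ref{lem:dev} below gives an event of probability tending to one, and we work on their intersection.

\paragraph{(i) Every edge wins its conflicts.}
Let $k\to j$ be an edge, and let $m\to l$ conflict with it. Then $m\to l$ is not an edge, and $l\ne j$. Up to bounded factors, the two leading terms are $f_j(\eps_j)w\eps$ and $f_l(\eps_l)w'\eps$, with $w_j=0$. As a function of $\eps_j$, their product is $f_j(\eps_j)$ times an affine function. Integrating over $\eps_j$ first and using $\E f_j,\E[\eps_jf_j]=O(\delta)$ shows that the product has mean $O(\delta)$.

The sum and the difference of the two leading terms thus have second moment at most $2/(J-1)+o(1)$. There are at most $p^{\alpha+o(1)}$ such pairs of arcs. By Lemma~\ref{lem:dev}, the moduli of the two errors add up to at most
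\[
\big(2\sqrt{\alpha/(J-1)}+\gamma\big)r\le(\Lambda+\gamma)r.
\]
By \eqref{eq:sep}, $|Z_{jk}|>|Z_{lm}|$.

\paragraph{(ii) Every edge lies in $\cC$.}
By Lemma~\ref{lem:dev}, the error of $Z_{jk}$ on each edge is at most $(\sqrt{2\alpha/(J-1)}+\gamma)r\le(\Lambda/\sqrt2+\gamma)r$. Since $\Lambda\ge2/\sqrt J$,
\[
|Z_{jk}|\ge(1-1/\sqrt2)\Lambda r\ge(2-\sqrt2)r/\sqrt J>r/(2\sqrt J).
\]
Together with (i), this gives $\cE\subset\cC$.

\paragraph{(iii) The set $S_{jk}$ has few possible values.}
Let $N_k$ be the set of nodes $m$ such that $l\Rightarrow m$ for some $l$ with $\hW_{lk}\ne0$. It has at most $p^{o(1)}$ elements. Fix an integer $q$ with
\[
q/(2\sqrt J)>2K\sqrt{q/(J-1)}+2\gamma .
\]
Consider a set $Q\subset N_k\setminus(\pa_j\cup\{j\})$ of size $q$. A signed sum of the leading terms of $Z_{jm}$, $m\in Q$, equals $f_j(\eps_j)w\eps$. Here $w^\top$ is $W\sum_{m\in Q}\pm\mathbf 1_m/\omega_m$ with its $j$th entry set to zero. Its second moment is therefore at most $qK^2/(J-1)+o(1)$.

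There are at most $p^{2+o(1)}$ choices of $j$, $k$, $Q$ and the signs. By Lemma~\ref{lem:dev} and \eqref{eq:sep}, all of them satisfy $\sum_{m\in Q}|Z_{jm}|<qr/(2\sqrt J)$. Hence fewer than $q$ nodes $m\in N_k\setminus\pa_j$ have $m\to j$ in $\cC$. It follows that $S_{jk}$ belongs to the family $\mathcal S_{jk}$ of sets
\[
\{l\ne j:\ \hW_{lk}\ne0,\ l\Rightarrow m\text{ for some }m\in\pa_j\cup Q\},\qquad Q\subset N_k,\ |Q|<q.
\]
This family does not depend on the main batch and has at most $p^{o(1)}$ members.

\paragraph{(iv) The final threshold is correct.}
Apply Lemma~\ref{lem:dev} to $T_{jk}(S)$ for all arcs $k\to j$ and all $S\in\mathcal S_{jk}$, with $\nu=2$. Every error is at most $(2/\sqrt J+\gamma)r$. By (ii), (iii) and \eqref{eq:sep}, no false arc is returned.

Now apply the lemma to the edges only, with $\nu=\alpha$. Every edge satisfies
\[
|T_{jk}(S_{jk})|\ge(\Lambda+4\gamma)r-(\sqrt{2\alpha/J}+\gamma)r\ge(2/\sqrt J+3\gamma)r,
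\]
and is therefore returned. Hence $\widehat\cG=\cG$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Choose $u$ with $\limsup n\rho^2/\log p<u<\Phi(\cI,\alpha)$. An estimator can discard observations, so we may assume $n=\lfloor u\rho^{-2}\log p\rfloor$. Put $\beta=\rho/\sqrt{1-\rho^2}$ and $m=\min\{M,\lfloor p/8\rfloor\}=p^{\alpha+o(1)}$.

Give every node $\sigma_j=1$ and the law $F$ that attains $\cI$, with $h$ as in \eqref{eq:h}. Consider graphs consisting of $m$ disjoint edges of weight $\beta$. Their edge strengths equal $\rho$, their Markov blankets have at most one element, and the eigenvalues of $\Sigma$ tend to one. So these models eventually lie in $\cP(p,d,M,\rho)$. An isolated pair of nodes has one of the densities
\[
\pi_0(a,b)=h(a)^2h(b)^2,\quad \pi_+(a,b)=h(a)^2h(b-\beta a)^2,\quad \pi_-(a,b)=h(b)^2h(a-\beta b)^2 .
\]

\begin{lemma}\label{lem:md}
Let $(\pi,v)$ be either $(\pi_0,\cI)$ or $(\pi_-,2(\cI-1))$, and put $N=n\beta^2v$. Let $Y\in[-\infty,\infty)$ be the sum of $\log(\pi/\pi_+)$ over $n$ independent observations from $\pi_+$. For fixed $t\in(0,1)$ and $\zeta>0$, eventually
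\[
P\{Y\ge(t-\tfrac12-\zeta)N\}\ge\exp\{-(t^2/2+2\zeta)N\}.
\]
\end{lemma}

\begin{proof}
For each $a$, the quotient $\{h(\cdot-\beta a)-h\}/\beta$ converges in $L^2$ to $-ah'$, and its norm is at most $|a|\|h'\|_{L^2}$. By dominated convergence, $(\sqrt{\pi_+}-\sqrt{\pi_0})/\beta\to-a\,h(a)h'(b)$ in $L^2(\mathbb R^2)$. The symmetric statement holds for $\pi_-$. Thus $(\sqrt{\pi_+}-\sqrt\pi)/\beta$ has an $L^2$ limit $\chi$, and \eqref{eq:h} gives $4\int\chi^2=v$ in both cases. Since $h'=0$ almost everywhere on $\{h=0\}$, the function $\chi$ vanishes almost everywhere on $\{\pi_0=0\}$.

For $z_1,z_2\ge0$, write
\[
(1-t)z_1^2+tz_2^2-z_1^{2-2t}z_2^{2t}=(z_1-z_2)^2k_t(z_1,z_2),
\]
with $k_t=2t(1-t)$ on the diagonal. By homogeneity and Taylor's theorem, $k_t$ is bounded, and it is continuous away from the origin. Both $\sqrt{\pi_+}$ and $\sqrt\pi$ converge to $\sqrt{\pi_0}$ in measure. Hence
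\[
1-\int\pi_+^{1-t}\pi^t=\beta^2\Big\{2t(1-t)\int\chi^2+o(1)\Big\}.
\]
It follows that $\E\exp(tY)=\exp[-\{t(1-t)/2+o(1)\}N]$ for every $t\in(0,1)$.

Tilt the law of the sample by $\exp(tY)$. When $t+s\in(0,1)$, the tilted mean of $\exp(sY)$ is $\exp[\{s(t-\frac12)+s^2/2+o(1)\}N]$. Since $N\to\infty$, Markov's inequality with small $s$ of either sign shows that the event $|Y/N-(t-\frac12)|\le\zeta$ has tilted probability tending to one. Its original probability is therefore at least
\[
\exp[-\{t(1-t)/2+t(t-\tfrac12+\zeta)+o(1)\}N]=\exp[-\{t^2/2+t\zeta+o(1)\}N].\qedhere
\]
\end{proof}

\paragraph{Case 1: $u<\Phi_2(\cI,\alpha)$.}
Fix $m$ disjoint pairs, and orient them independently and uniformly. Use Lemma~\ref{lem:md} with $\pi=\pi_-$ and $t=1/2$. The Bayes error for one pair is
\[
\varpi=\tfrac12\E\min\{1,\exp Y\}\ge\tfrac12\exp\{-(1/8+3\zeta)N\}.
\]
Here $N/(8\log p)\to(\cI-1)u/4<\alpha$, so $m\varpi\to\infty$ for small $\zeta$. The pairs are independent. The average success probability of any estimator is thus at most $(1-\varpi)^m$, which tends to zero.

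\paragraph{Case 2: $u<\Phi_1(\cI,\alpha)$.}
Fix two disjoint sets of $p'=\lfloor p/2\rfloor$ nodes. Let $\mathcal M_i$ be the family of matchings with $i$ edges, all directed from the first set to the second. Then
\[
\frac{|\mathcal M_{m-1}|}{|\mathcal M_m|}=\frac{m}{(p'-m+1)^2}=O(m/p^2).
\]
Use Lemma~\ref{lem:md} with $\pi=\pi_0$ and $t=\sqrt{2\alpha}/(2+\sqrt{2\alpha})$. Now $N/\log p\to u\cI<(2+\sqrt{2\alpha})^2$. We can therefore fix $\zeta>0$ with
\begin{equation}\label{eq:zeta}
(t^2/2+2\zeta)u\cI<\alpha,\qquad \{(1-t)^2/2+3\zeta\}u\cI<2 .
\end{equation}

Identify graphs with their edge sets, and let $P_\cE$ be the law of the sample under $\cE$. For $\cE\in\mathcal M_m$, the statistics $Y_a$ of Lemma~\ref{lem:md}, computed on the edges $a\in\cE$, are independent under $P_\cE$. The number of them that reach $(t-\frac12-\zeta)N$ is binomial. Its mean is at least $m\exp\{-(t^2/2+2\zeta)N\}$, which diverges by \eqref{eq:zeta}. So, with probability $1-o(1)$ uniformly in $\cE$,
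\[
\sum_{a\in\cE}\exp Y_a\ \ge\ \ell:=\frac m2\exp[-\{(1-t)^2/2+3\zeta\}N].
\]
Wherever the density of $P_\cE$ is positive, $\exp Y_a$ is the likelihood ratio of $P_{\cE\setminus a}$ to $P_\cE$. Hence
\[
\sum_{a\in\cE}P_{\cE\setminus a}(\widetilde\cG=\cE)\ \ge\ \E_\cE\Big[1\{\widetilde\cG=\cE\}\sum_{a\in\cE}\exp Y_a\Big]\ \ge\ \ell\,\{P_\cE(\widetilde\cG=\cE)-o(1)\}.
\]
Sum over $\cE\in\mathcal M_m$, and group the terms on the left according to $\cE\setminus a$. The events within a group are disjoint, so the total is at most $|\mathcal M_{m-1}|$. Therefore
\[
\frac1{|\mathcal M_m|}\sum_{\cE\in\mathcal M_m}P_\cE(\widetilde\cG=\cE)\le O\Big(\frac m{p^2\ell}\Big)+o(1),
\]
which tends to zero by \eqref{eq:zeta}. \qed

\section{Proof of Corollary~\ref{cor:sharp}}

Since $d^2\rho\to0$, any sample size that is at least a positive multiple of $\rho^{-2}\log p$ satisfies $n/(d^4\log p)\to\infty$. The first claim thus follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. In Appendix~\ref{app:lower}, the graphs of Case~1 share a skeleton, and those of Case~2 share a causal order. This proves both lower bounds with side information.

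Suppose a causal order is given. For each $k$ preceding $j$, apply the threshold of Step~6 to $T_{jk}(S)$, where $S$ is the set of all nodes preceding $j$. The matrices $U$ and $\Delta A$ are lower triangular in this order, so both sums in \eqref{eq:bias} vanish. Choose $J$ and $\gamma$ as in Theorem~\ref{thm:upper}, with $\Phi_1$ in place of $\Phi$. Part~(iv) of Appendix~\ref{app:upper} then applies with $\Lambda=\sqrt{\Phi_1(J,\alpha)}$.

Suppose instead that the skeleton is given. Orient each adjacent pair as $k\to j$ when $|Z_{jk}|>|Z_{kj}|$, and choose $J$ and $\gamma$ with $\Phi_2$ in place of $\Phi$. Every edge conflicts with its reversal, so part~(i) applies with $\Lambda=\sqrt{\Phi_2(J,\alpha)}$. \qed

\end{document}
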